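\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\nD}{\tilde{\mathcal{D}}}
\newcommand{\nR}{\tilde{R}}
\newcommand{\X}{\mathcal{X}}

\title{A Short Proof that Contrastive Confidence Regularization\\
Is Robust to False Negatives in Dense Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense retrievers are often trained on data in which some relevant passages are
labeled as negatives. Wang, Zhang and Nguyen proposed a contrastive confidence
regularizer for this situation. Their main theorem states that, for a suitable
weight $\beta\in[0,1]$, minimizing the regularized Noise Contrastive Estimation
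(NCE) loss on noisy data is equivalent to minimizing the plain NCE loss on clean
data. We prove this from one identity. At $\beta=1$ the softmax normalizer
cancels, the risk is linear in the similarity scores, and the sign of each
coefficient is determined by the clean label. One application of Jensen's
inequality extends the proof to all $\beta\in[n/(3n-4),1]$, where $n$ is the
number of passages in a training tuple. No result from the theory of label
noise is needed.
\end{abstract}

\section{Introduction}

A dense retriever assigns a similarity score to each pair of a passage and a
query. It is usually trained with the NCE loss, which contrasts one annotated
passage with a list of sampled negatives. Since annotation is incomplete, the
list may contain relevant passages, and training then pushes their scores in
the wrong direction.

\citet{wang2024} counter this by subtracting $\beta$ times the average loss of
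all passages in the tuple. Their Theorem~1 states that a suitable $\beta$ makes
the noisy, regularized problem equivalent to the clean one. Their Theorem~2
states that such a $\beta$ exists in $[0,1]$ if every label is more often right
than wrong, scores are bounded, and there are no false positives. The two
theorems have one joint proof. It recasts NCE as a classification loss and
splits the risk into three terms, following \citet{cheng2021}. It then invokes
a lemma of that paper on shifted distributions and a theorem on confident
predictions, and finally compares two bounds on $\beta$.

This paper shows that none of these steps is needed. At $\beta=1$ the
regularized risk is the linear function in Eq.~\eqref{eq:linear}, whose
minimizer can be read off. Section~\ref{sec:one} contains the entire argument.
It shows that the two problems have the same unique optimal scores, which is
more than having the same Bayes classifier.

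The rest of the paper concerns other weights. We find the range of weights in
$[0,1]$ that always work; for $n\ge4$ it includes the recommended value
$\beta=1/2$. We also examine an interval of weights that appears in the original
proof, though not in the theorem statements. It is justified when the losses of
different pairs can be chosen independently, but for the softmax loss it does
not guarantee equal minimizers.

\section{Related Works}

\subsection{Dense Retrieval}
Dual encoders trained with NCE are a standard approach to passage retrieval
\citep{dpr}. False negatives have been handled by filtering with a cross-encoder
\citep{rocketqa}, by changing the negative sampler \citep{simans}, and by
relabeling with language models \citep{arhn}. These methods alter the data,
whereas the theorem of \citet{wang2024} concerns a change of the loss. We know
of no proof of that theorem other than the original one.

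\subsection{Label-Noise Robust Machine Learning}
The regularizer descends from peer loss \citep{peer} and $\text{CORES}^2$
\citep{cheng2021}. For $0<\beta<1$ the regularized loss is a rescaled form of
negative label smoothing \citep{wei2022}.

Both ideas behind our proof are known in classification. First, cross-entropy
minus its average over the labels is linear in the logits \citep{paquin2026}.
The result is the multi-class version \citep{shoham2021} of the unhinged loss of
\citet{unhinged}. Second, \citet{ghosh2017} prove robustness to non-uniform noise
by checking the sign of a coefficient at each point, given a model that fits the
clean data perfectly. In contrastive learning, a linear loss was studied by
\citet{wangliu2021}, and symmetric losses by \citet{rince} and \citet{symnce}.
Our contribution is to see that these two ideas prove the theorem of
\citet{wang2024}, in which one score is shared by many tuples and noise is
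measured per pair, and to extend the argument to $\beta<1$.

\section{Preliminaries}

\subsection{Problem Formalization}
A pair $x=(p,q)$ of a passage and a query is either \emph{relevant} or
\emph{irrelevant}. A training tuple $(x_1,\dots,x_n)$ consists of $n\ge2$ pairs
with a common query. The pair $x_1$ is labeled positive and the others are
labeled negative. The noisy distribution $\nD$ is any distribution on such
tuples, for instance the uniform distribution on a dataset. In the clean
distribution $\D$ all labels are correct, and tuples may have any length from
$2$ to $n$. Noise affects the labels but not which pairs occur, so the same set
$\X$ of pairs occurs under $\D$ and $\nD$. Texts are finite strings, so $\X$ is
countable, and ``occurs'' means ``has positive probability''.

To sample a labeled pair from the noisy data, draw a tuple from $\nD$ and an
independent uniform index $I\in\{1,\dots,n\}$, and put $X=x_I$. The probability
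that the pair $x$ carries a positive label is
\[
  T(x)=\PP(I=1\mid X=x).
\]
In the notation of \citet{wang2024}, this is $T_{1,1}(x)$ for relevant $x$ and
$T_{-1,1}(x)$ for irrelevant $x$. Their joint proof makes three assumptions,
which we keep.
\begin{description}
\item[Assumption I.] Each label is more often right than wrong: $T>1/2$ on
relevant pairs and $T<1/2$ on irrelevant pairs.
\item[Assumption II.] Similarity scores lie in a bounded interval $[a,b]$,
with $a<b$.
\item[Assumption III.] There are no false positives: $T=0$ on irrelevant pairs.
\end{description}

\subsection{Scores and the NCE Loss}
A retrieval model enters the loss only through its \emph{scorer}
$s:\X\to[a,b]$, where $s(p,q)=sim(p,q)$. The softmax weight and the NCE loss of
the $i$-th pair of a tuple are
\[
  f_i(s)=\frac{e^{s(x_i)}}{Z(s)},\qquad
  \ell_i(s)=-\ln f_i(s)=\ln Z(s)-s(x_i),\qquad
  \text{where } Z(s)=\sum_j e^{s(x_j)}.
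\]
The clean risk is $R(s)=\E_{\D}[\ell_1(s)]$. The \emph{ideal scorer} $s^*$
equals $b$ on relevant pairs and $a$ on irrelevant pairs.

The original proof compares Bayes optimal solutions, that is, it places no limit
on model capacity. We likewise minimize over all scorers. Our conclusions then
hold for every model class that contains $s^*$. For arbitrary classes the
theorem is false (Appendix~\ref{app:limits}).

\section{Contrastive Confidence Regularizer}

The regularizer of \citet{wang2024} is the average loss
$\ell_{CCR}=\frac1n\sum_i\ell_i$ of a tuple. Substituting
$\ell_i=\ln Z-s(x_i)$ in their objective gives
\begin{equation}\label{eq:risk}
  \nR_\beta(s):=\E_{\nD}\bigl[\ell_1(s)-\beta\,\ell_{CCR}(s)\bigr]
  =\E_{\nD}\Bigl[(1-\beta)\ln Z(s)+\frac{\beta}{n}\sum_i s(x_i)-s(x_1)\Bigr].
\end{equation}
The claim to be proved is the following: \emph{under Assumptions I--III there is
a $\beta\in[0,1]$ for which $\nR_\beta$ and $R$ have the same minimizers.}
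We first prove it, and then describe the suitable weights more fully.

\subsection{Proof with Unit Weight}\label{sec:one}

\paragraph{The clean risk.}
On a clean tuple,
$\ell_1(s)=\ln\bigl(1+\sum_{i\ge2}e^{s(x_i)-s(x_1)}\bigr)$. This is smallest
exactly when $s(x_1)=b$ and $s(x_i)=a$ for all $i\ge2$, that is, when $s=s^*$ on
the tuple. So $s^*$ is the unique minimizer of $R$.

\paragraph{The noisy risk.}
Take $\beta=1$, so that $\ln Z$ disappears from Eq.~\eqref{eq:risk}. Since
$\E[s(x_1)]=n\,\E[\one\{I=1\}s(X)]=n\,\E[T(X)s(X)]$, we obtain
\begin{equation}\label{eq:linear}
  \boxed{\;\nR_1(s)=\E\bigl[(1-nT(X))\,s(X)\bigr].\;}
\end{equation}
The coefficient $1-nT$ is negative on relevant pairs, where $T>1/2\ge1/n$. It is
positive on irrelevant pairs, where $T=0$. So $s^*$ is also the unique minimizer
of $\nR_1$. \qed

\medskip
The proof uses less than Assumptions I and III. It only needs $T>1/n$ on
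relevant pairs and $T<1/n$ on irrelevant ones. The claim also holds if the
length $n$ varies over a finite set of values, each at least $2$. The
coefficient is then $1-\E[n\one\{I=1\}\mid X]$, which is at most $1-2T<0$ on
relevant pairs and equals $1$ on irrelevant pairs.

\subsection{Theoretical Analysis}\label{sec:theory}

For fixed $n$ and a general weight $\beta\le1$, the threshold $1/n$ is replaced by
\[
  \tau_\beta(x)=\frac{\beta}{n}+(1-\beta)\,g(x),
  \qquad g(x)=\E\bigl[f_I(s^*)\mid X=x\bigr].
\]
Here $g(x)$ is the average softmax weight that the ideal scorer gives to $x$.
Call $\beta\le1$ \emph{suitable} if $T>\tau_\beta$ on relevant pairs and
$T<\tau_\beta$ on irrelevant pairs. The two theorems of \citet{wang2024} then
take the following explicit form. Their proof is in Appendix~\ref{app:proof}.

\begin{thm}\label{thm:1}
Under Assumption II, for every suitable $\beta$, the regularized noisy risk
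$\nR_\beta$ and the clean risk $R$ have the same unique minimizer $s^*$.
\end{thm}

Apart from ties $T(x)=\tau_\beta(x)$, Theorem~\ref{thm:1} covers every
$\beta\le1$ for which its conclusion holds. Indeed, differentiating
Eq.~\eqref{eq:risk} gives
\begin{equation}\label{eq:grad}
  \frac{\partial\nR_\beta}{\partial s(x)}(s^*)
  =n\,\PP(X=x)\,\bigl(\tau_\beta(x)-T(x)\bigr).
\end{equation}
If a required inequality is strictly reversed at $x$, then moving $s^*(x)$
slightly into $(a,b)$ lowers $\nR_\beta$. The next theorem supplies suitable
weights that depend only on $n$.

\begin{thm}\label{thm:2}
Under Assumptions I--III, every $\beta$ with $\frac{n}{3n-4}\le\beta\le1$ is
suitable. In particular, $\beta=1$ is always suitable, and $\beta=1/2$ is
suitable whenever $n\ge4$.
\end{thm}

The lower endpoint cannot be improved (Example~2 in Appendix~\ref{app:limits}).

The appendix of \citet{wang2024} normalizes the objective differently from their
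theorem statements. It averages over pairs, which for a weight $\gamma$ gives
$\E[(\one\{I=1\}-\gamma)\ell_I]=\frac1n\nR_{n\gamma}$. Our results carry over
with $\gamma=\beta/n$, which again lies in $[0,1]$; the matching form of the
clean risk is treated in Appendix~\ref{app:relabel}. Their appendix also treats
the loss as a function $L(X)$ of the pair alone, and arrives at the interval
\begin{equation}\label{eq:interval}
  \sup_{x\text{ relevant}}T(x)-\E[T(X)\mid X\text{ relevant}]
  \;\le\;\gamma\;\le\;\inf_{x\text{ relevant}}T(x).
\end{equation}
If the values of $L$ can be chosen independently, the same sign check handles
this whole interval.

\begin{prop}\label{prop:free}
Let $L$ range over all functions $\X\to[m,M]$, and let $L^*$ equal $m$ on
relevant pairs and $M$ elsewhere. Under Assumption III and
Eq.~\eqref{eq:interval}, $L^*$ minimizes both the noisy objective
$\E[(T(X)-\gamma)L(X)]$ and the clean objective
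$\E[\one\{X\text{ relevant}\}L(X)]$. If moreover $\gamma<T(x)$ for every relevant
$x$, then every minimizer of the former minimizes the latter.
\end{prop}

The softmax, however, couples the losses within a tuple. For the actual NCE
loss, Eq.~\eqref{eq:interval} does not ensure equal minimizers (Example~1), and
Theorem~\ref{thm:2} takes its place.

\section{Conclusion}
At unit weight, the confidence regularized NCE risk is linear in the scores, and
its coefficients have the signs dictated by the clean labels. This alone proves
the robustness theorem of \citet{wang2024}. For smaller weights the risk is
convex, and the same check applied to its tangent plane at the ideal scorer
yields the sharp range $n/(3n-4)\le\beta\le1$.

\appendix
\section*{Appendix}

\section{Missing Details}

\subsection{Limitations}\label{app:limits}
Like the original theorem, our results concern global minimizers of expected
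losses, and do not address optimization or generalization. Assumption II cannot
be dropped: with unbounded scores, $R$ is positive with infimum $0$, so it has no
minimizer. The following examples mark the other limits of the statement. None of
them is used in the proofs. Throughout, $u,v,r$ are relevant pairs and $w,z,z_i$
are irrelevant pairs.

\paragraph{Example 1: Eq.~\eqref{eq:interval} does not ensure equal minimizers.}
Let $n=2$ and $[a,b]=[-1,1]$. The noisy tuples are $(u,v)$ and $(v,z)$, with
probabilities $4/9$ and $5/9$. The clean distribution replaces $(u,v)$ by
$(u,z)$. Then $T(u)=1$, $T(v)=5/9$ and $T(z)=0$, so Assumptions I--III hold. The
mean of $T$ over relevant pairs is $9/13$, so the interval is $[4/13,5/9]$. But
$g(v)=\frac49\cdot\frac12+\frac59\cdot\frac{e^2}{e^2+1}>\frac23$. Hence
\[
  \tau_\beta(v)>\tfrac23-\tfrac{\beta}{6}\ge\tfrac59=T(v)
  \qquad\text{for all }\beta\le\tfrac23 ,
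\]
and by Eq.~\eqref{eq:grad}, $s^*$ does not minimize $\nR_\beta$. Read as a range
for $\beta$, the interval fails at every point. Read as a range for
$\gamma=\beta/2$, it fails at the interior point $\gamma=1/3$.

\paragraph{Example 2: the endpoint in Theorem~\ref{thm:2} is sharp.}
Give $(u,v,z_3,\dots,z_n)$ probability $\frac12-\varepsilon$ and
$(v,z_2,\dots,z_n)$ probability $\frac12+\varepsilon$. In the clean distribution,
replace $v$ by $z_2$ in the first tuple. Assumptions I--III hold. As
$\varepsilon\to0^+$ and $b-a\to\infty$, we have $T(v)\to\frac12$ and
$g(v)\to\frac34$, so
\[
  \tau_\beta(v)-T(v)\to\frac{n-\beta(3n-4)}{4n}.
\]
By Eq.~\eqref{eq:grad}, each $\beta<n/(3n-4)$ fails on some such instance.

\paragraph{Example 3: Assumption III cannot simply be dropped.}
Let $n=4$. Give $(r,z_1,z_2,z_3)$ probability $3/5$ and $(z_1,r,z_2,z_3)$
probability $2/5$, and let $\D$ consist of the first tuple. Assumptions I and II
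hold. Put $\Delta=b-a$ and $\delta=\ln\frac{2e^\Delta+2}{e^\Delta+3}$. We have
$\delta>\Delta/4$ at $\Delta=1$ and $\delta<\ln2<\Delta/4$ at $\Delta=3$, so we
may choose $\Delta$ with $\delta=\Delta/4$. Raising $s^*(z_1)$ from $a$ to $b$
then changes $\nR_\beta$ by
\[
  (1-\beta)\delta+\tfrac{\beta}{4}\Delta-\tfrac25\Delta=-\tfrac{3}{20}\Delta<0 .
\]
Thus no real $\beta$ makes $s^*$ a minimizer.

\paragraph{Example 4: the model class cannot be arbitrary.}
Add to Example~1 a tuple $(r,w)$ for a second query. Give $(u,v)$, $(v,z)$ and
$(r,w)$ probabilities $\frac4{15}$, $\frac5{15}$ and $\frac6{15}$, and again
replace $(u,v)$ by $(u,z)$ in $\D$. Take the class $\{s,-s\}$, where $s=1$ on
$u,v,w$ and $s=-1$ on $z,r$. For $n=2$ we have $\ell_{CCR}(s)=\ell_{CCR}(-s)$ and
$\ell_1(s)-\ell_1(-s)=s(x_2)-s(x_1)$. Hence
$\nR_\beta(s)-\nR_\beta(-s)=\frac2{15}$ for every $\beta$, while
$R(s)-R(-s)=-\frac6{15}$. The two risks select different models.

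\subsection{Details about the clean risk}\label{app:relabel}
Our risk $R$ follows the main text of \citet{wang2024}. Their appendix keeps the
noisy pairs and corrects the labels, which corresponds to
$R'(s)=\E[\one\{X\text{ relevant}\}\,\ell_I(s)]$. Under Assumptions I--III,
$s^*$ is the unique minimizer of $R'$ as well, so either definition may be used.

To see this, consider a tuple that occurs under $\nD$. It has $k\ge1$ relevant
pairs, by Assumption III. Let $\bar s$ be their mean score. By the AM--GM
inequality,
\[
  \sum_{i:\,x_i\text{ relevant}}\ell_i(s)
  =k\ln\sum_j e^{s(x_j)-\bar s}\;\ge\;k\ln\bigl(k+(n-k)e^{a-b}\bigr).
\]
The scorer $s^*$ attains equality on every tuple, and therefore so does any
minimizer $s$. If $k<n$, equality forces $s=s^*$ on the tuple. If $k=n$, it
forces $s$ to be constant on the tuple. So a tuple that meets
$U=\{x:s(x)\ne s^*(x)\}$ consists of relevant pairs and lies entirely in $U$. If
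$U$ were nonempty, we would get $\E[T(X)\mid X\in U]=1/n\le1/2$, contrary to
Assumption I.

\section{Important Proofs}

\subsection{Proof for Theorem 1 and Theorem 2}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
The first paragraph of Section~\ref{sec:one} shows that $s^*$ is the unique
minimizer of $R$. Let $s$ be any scorer and put $d=s^*-s$. Jensen's inequality
gives
\[
  \ln Z(s)-\ln Z(s^*)=\ln\sum_i f_i(s^*)\,e^{-d(x_i)}
  \ge-\sum_i f_i(s^*)\,d(x_i).
\]
Since $1-\beta\ge0$, Eq.~\eqref{eq:risk} yields
\begin{align*}
  \nR_\beta(s)-\nR_\beta(s^*)
  &\ge\E_{\nD}\sum_i\Bigl(\one\{i=1\}-\frac\beta n-(1-\beta)f_i(s^*)\Bigr)d(x_i)\\
  &=n\,\E\bigl[(T(X)-\tau_\beta(X))\,d(X)\bigr].
\end{align*}
On relevant pairs, $d\ge0$ and $T>\tau_\beta$. On irrelevant pairs, $d\le0$ and
$T<\tau_\beta$. So the last expectation is positive unless $s=s^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
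On irrelevant pairs, $T=0<\beta/n\le\tau_\beta$. Now let $x$ be relevant.
Whenever $x$ is labeled negative, the pair $x_1$ is also relevant, by Assumption
III. The two positions then have equal softmax weights under $s^*$, so each
weight is at most $1/2$. Using $1<2T(x)$, we get
$g(x)\le T(x)+\frac12(1-T(x))<\frac32T(x)$, and then
\[
  \tau_\beta(x)<\Bigl(\frac{2\beta}{n}+\frac{3(1-\beta)}{2}\Bigr)T(x)\le T(x).
\]
The last inequality is equivalent to $\beta(3n-4)\ge n$.
\end{proof}

\subsection{Proof for Proposition 1}

\begin{proof}
The clean objective is minimized exactly when $L=m$ on relevant pairs. The left
side of Eq.~\eqref{eq:interval} is nonnegative, so $T-\gamma=-\gamma\le0$ on
irrelevant pairs, while $T-\gamma\ge0$ on relevant pairs. Hence $L^*$ minimizes
the noisy objective term by term. If $T-\gamma>0$ on all relevant pairs, every
minimizer must equal $m$ there.
\end{proof}

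\end{document}
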